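# Corners Cost a Factor 1/ε: Tight Bounds for Short-Step Reparameterized Gradient Descent in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hom-PGD+ maps the unit ball onto a constraint set and runs projected gradient descent in the ball. Its $\mathcal O(\epsilon^{-2})$ guarantee requires a map with a Lipschitz, non-singular Jacobian, which forces the set to have a smooth boundary. We determine what is lost at a *ridge*, where two constraints cross transversally. Consider a convex set with a ridge, or a regular diffeomorphic image of one, in dimension $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$. We prove that under **every** parameterization with a Lipschitz Jacobian that is feasible up to $\epsilon$, projected gradient descent with steps at most $1/L_H$ needs $\Omega(\epsilon^{-3})$ iterations to come within $\epsilon$ of an $\epsilon$-stationary point. Here $L_H$ is the worst-case smoothness of the transformed objective. The map may be singular, over-parameterized or tuned to $\epsilon$, and the bound extends to all randomized first-order methods with the same sufficient decrease. It is tight: a smoothed gauge map attains $\mathcal O(\epsilon^{-3})$ on every well-rounded convex body and its regular images, with dimension-free constants. For Hom-PGD+ itself on convex sets with a flat ridge, we prove the $\Omega(\epsilon^{-3})$ bound under its own KKT criterion, for maps with bounded bi-Lipschitz constants and learning error at most $\epsilon$, started well inside the set. For maps with bounded bi-Lipschitz constants, we also show that the error term $\sqrt{L_H\epsilon_{\rm inn}}$ in its guarantee stays above a constant in every dimension, however small the learning error $\epsilon_{\rm inn}$.

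## 1 Introduction

Reparameterization replaces the problem $\min_{\mathbf x\in\mathcal K}f(\mathbf x)$ by $\min_{\mathbf z\in\mathcal B}f(\Phi(\mathbf z))$, where $\mathcal B$ is a simple domain. The map $\Phi$ may be a Hadamard product (Li et al., 2023), a gauge map (Liu et al., 2025), or an invertible neural network, as in the Hom-PGD+ paper, which we cite as [HP]. That paper proposes the approach for all ball-homeomorphic sets. It proves that $\mathcal O(L_H\epsilon^{-2})$ iterations give an $\epsilon+\mathcal O(\sqrt{L_H\epsilon_{\rm inn}})$-approximate KKT point. It presents this as an improvement on the $\tilde{\mathcal O}(\epsilon^{-3})$ rate of Lin et al. (2022).

The analysis in [HP] assumes a smooth diffeomorphism from the ball onto $\mathcal K$. A box has none, and neither does a set in which two constraints cross. One might hope that this restriction is technical, since a network can round the corner off, or can slow down near it as the Hadamard map does. Known results do not settle the matter. Levin et al. (2024) show that smooth parameterizations of such sets create spurious critical points, but they give no iteration bound. The oracle lower bounds of Carmon et al. (2020) and Hamaguchi et al. (2026) are $\Omega(\epsilon^{-2})$, which projected gradient descent (PGD) attains on convex sets in the original coordinates.

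**Table 1:** Iteration bounds for smooth non-convex objectives.

| Reference | Constraint set | Map | Method | Bound |
|---|---|---|---|---|
| Classical; Hamaguchi et al. (2026) | Convex | None | PGD | $\Theta(\epsilon^{-2})$ |
| [HP] | Smooth image of a ball | Learned | Hom-PGD+ | $\mathcal O(L_H\epsilon^{-2})$, with an error floor |
| **Theorem 1** | Has a ridge | Any smooth, $\epsilon$-feasible map | Any with sufficient decrease | $\Omega(\epsilon^{-3})$ |
| **Theorem 2** | Image of a convex body | Smoothed gauge | PGD on the ball | $\mathcal O(\epsilon^{-3})$ |
| **Theorem 3** | Convex, flat ridge | Bi-Lipschitz, $\epsilon_{\rm inn}\le\epsilon$ | Hom-PGD+ | $\Omega(\epsilon^{-3})$ |

The new lower bounds need $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$. The rows for [HP] and Theorem 3 use the KKT criterion of [HP].

This leaves the question: *Can some choice of the map preserve the $\epsilon^{-2}$ rate once the set has a corner?* For the step sizes analyzed in [HP], the answer is no.

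▷ In Sec. 3, we construct an objective on which every first-order method must cycle $\Omega(\epsilon^{-2})$ times through three small regions beside the ridge.

▷ In Secs. 4.1 and 4.2, we show that each cycle is long in parameter space under every smooth, nearly feasible map. This gives the $\Omega(\epsilon^{-3})$ bound for methods with sufficient decrease.

▷ In Sec. 4.3, we give a matching upper bound. In Sec. 4.4, we treat Hom-PGD+ with its bisected projection and its own KKT criterion.

Appendix A discusses earlier work and credits the techniques we use.

## 2 Problem Statement

Let $\mathcal F$ be the class of functions $f:\mathbb R^n\to\mathbb R$ that are $1$-Lipschitz and have a $1$-Lipschitz gradient. For a closed set $\mathcal K$ and $f\in\mathcal F$, consider

$$\min_{\mathbf x}\ f(\mathbf x)\quad\text{s.t. }\mathbf x\in\mathcal K.\tag{P}$$

We write $\mathcal B$ for a closed Euclidean unit ball, $\bar{\mathbf x}=(x_1,x_2)$, and $\mathcal W=\{\mathbf x:x_1\ge0,\ x_2\ge0\}$. The Bouligand tangent cone is $\mathrm T_{\mathcal K}$.

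**Definition 2.1** (Stationarity). A point $\mathbf x$ is *$\epsilon$-stationary* if some $\mathbf x'\in\mathcal K$ satisfies $\|\mathbf x-\mathbf x'\|\le\epsilon$ and $\langle\nabla f(\mathbf x'),\mathbf d\rangle\ge-\epsilon\|\mathbf d\|$ for all $\mathbf d\in\mathrm T_{\mathcal K}(\mathbf x')$.

This is the usual notion of near-stationarity (Davis & Drusvyatskiy, 2019). For convex $\mathcal K$, a gradient mapping of norm at most $\epsilon/2$, with step at most $1$, implies it. So lower bounds for Definition 2.1 also hold for the gradient mapping.

**Definition 2.2** (Ridge). A diffeomorphism $\Psi$ of $\mathbb R^n$ is *$\kappa$-regular*, for $\kappa\ge1$, if $\mathrm J_\Psi$ and $\mathrm J_{\Psi^{-1}}$ are $\kappa$-Lipschitz and have norm at most $\kappa$. The set $\mathcal K$ has a *$\kappa$-ridge* if $\mathcal K=\Psi(\mathcal C)$ for such a $\Psi$ and a set $\mathcal C$ with $\mathcal C\cap\mathcal B=\mathcal W\cap\mathcal B$. The ridge is *flat* if $\Psi$ is the identity.

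The cube $[0,2]^2\times[-1,1]^{n-2}$ and the set $\mathcal C_\star=\mathcal W\cap2\mathcal B$ have flat ridges. The image of $\mathcal C_\star$ under $\mathbf x\mapsto\mathbf x+\sin(x_3)\mathbf e_1$ is non-convex, is homeomorphic to a ball, and has a $2$-ridge. More generally, a ridge exists wherever exactly two smooth constraints are active with independent gradients (Appendix B).

**Assumption 1** (Parameterization). The map $\Phi:\mathcal B\subset\mathbb R^N\to\mathbb R^n$ is $u_\Phi$-Lipschitz and has an $L_\Phi$-Lipschitz Jacobian. It is *$\delta$-feasible*, meaning that $\operatorname{dist}(\Phi(\mathbf z),\mathcal K)\le\delta$ for all $\mathbf z\in\mathcal B$. We take $u_\Phi\ge1/2$, which is automatic if $\Phi(\mathcal B)$ has diameter at least $1$.

The dimension $N$ and the sizes of $u_\Phi$ and $L_\Phi$ are otherwise unrestricted. The map may depend on $\mathcal K$ and $\epsilon$, but not on $f$. It need not be injective or have a non-singular Jacobian. The transformed objective $H=f\circ\Phi$ is smooth with constant

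$$L_H=u_\Phi^2+L_\Phi,$$

which is the constant used in [HP] for the class $\mathcal F$.

**Definition 2.3** (Descent method). A *first-order method* starts at a given $\mathbf z_0\in\mathcal B$. It chooses $\mathbf z_{k+1}\in\mathcal B$ from a random seed and from the values and gradients of $f$ at $\mathbf x_j=\Phi(\mathbf z_j)$, $j\le k$. It may know $\mathcal K$ and $\Phi$ completely. It is a *$\gamma$-descent method*, for $\gamma\in(0,1]$, if it always satisfies

$$H(\mathbf z_k)-H(\mathbf z_{k+1})\ge\gamma L_H\|\mathbf z_{k+1}-\mathbf z_k\|^2.\tag{1}$$

PGD on the ball, $\mathbf z_{k+1}=\Pi_{\mathcal B}(\mathbf z_k-\alpha_k\nabla H(\mathbf z_k))$, satisfies (1) with $\gamma=1/2$ for any steps $\alpha_k\in(0,1/L_H]$.

## 3 Construction of the Hard Objective

### 3.1 A Chain with a Reusable Gate

The objective is a chain of $T$ hidden coordinates $\mathbf y\in\mathbb R^T$, together with a gate variable $\boldsymbol\xi\in\mathbb R^2$. Coordinate $k+1$ becomes visible only when $\boldsymbol\xi$ is near the target

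$$\mathbf c_k=(0,0),\ (10,0),\ (0,10)\qquad\text{for }k\equiv0,1,2\pmod 3.$$

Fix the following smooth scalar functions.

- $S$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Put $q(t)=S(t-1)$ and $\chi(r)=1-S(2r-1)$.
- $\sigma$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, is constant on $[3,\infty)$, and has $\sigma'\ge1$ on $[1,2]$.
- $\varphi\ge0$ is nondecreasing, has $\varphi'\ge2$ on $[-1,1]$, and has $\varphi'=0$ outside $[-2,2]$.
- $\omega$ is nonincreasing, is constant on $[0,1/4]$, equals $0$ on $[12,\infty)$, and has $\omega'\le-11$ on $[1/2,11]$.

Let $Q_k=\sum_{j=k}^Tq(y_j)$. The nonnegative weights

$$\pi_0=1-S(Q_1),\qquad \pi_k=S(Q_k)-S(Q_{k+1})\quad(1\le k<T)$$

smoothly select the last coordinate that has been switched on. Define

$$b_k(\boldsymbol\xi,t)=\omega(\|\boldsymbol\xi-\mathbf c_k\|)+\chi(\|\boldsymbol\xi-\mathbf c_k\|)\varphi(t),$$

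$$\Gamma=\sum_{k=0}^{T-1}\pi_k(\mathbf y)\,b_k(\boldsymbol\xi,y_{k+1}),\qquad G=M\sum_{j=1}^T\sigma(y_j)+\Gamma.$$

Here $M$ is an absolute constant fixed in Appendix C. The $\omega$ term draws the gate to its current target, and the $\chi\varphi$ term then pulls on the next coordinate.

We now place the gate across the ridge and the chain along it. Let $\eta>0$ and $T=\lfloor c_0\eta^{-2}\rfloor$. Let $V$ have orthonormal columns $\mathbf v_1,\dots,\mathbf v_T$ orthogonal to $\mathbf e_1,\mathbf e_2$. Set

$$f_V(\mathbf x)=\frac1A\Big[h(\mathbf x)-\zeta(\mathbf x)\,\eta^2G\big(\bar{\mathbf x}/\eta,\ V^\top\mathbf x/\eta\big)\Big].$$

Here $\zeta(\mathbf x)=1-S(4\|\mathbf x\|-1)$. The function $h$ equals $\|\mathbf x\|^2/2$ on $\mathcal B$ and $\|\mathbf x\|-1/2$ outside it.

**Lemma 3.1.** *There are absolute constants $A\ge1$ and $c_0,\eta_0\in(0,1]$ such that the following hold for $\eta\le\eta_0$ and every $V$.*

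1. *$f_V\in\mathcal F$ and $T\ge6$.*
2. *If $\|\mathbf x\|\le1/2$, then $f_V(\mathbf x)-\inf f_V\le1$. If $\|\mathbf x\|\ge1/2$ and $\|\mathbf x'\|\le1/4$, then $f_V(\mathbf x)>f_V(\mathbf x')$.*
3. *If $\|\mathbf x\|\ge1/4$ or $\langle\mathbf v_T,\mathbf x\rangle<2\eta$, then $\langle\nabla f_V(\mathbf x),\mathbf d\rangle\le-\eta/A$ for some unit vector $\mathbf d$. When $\|\mathbf x\|\ge1/4$, we can take $\mathbf d=-\mathbf x/\|\mathbf x\|$. Otherwise, $\mathbf d$ is some $\mathbf v_j$, or it points from $\mathbf x$ to some $(\eta\mathbf c_k,x_3,\dots,x_n)$.*

### 3.2 Forced Oscillation

Call $\mathbf x$ *terminal* if $\|\mathbf x\|\le1/2$ and $\langle\mathbf v_T,\mathbf x\rangle\ge\eta$.

**Proposition 3.2.** *Let $V$ be uniformly random, and suppose $n\ge T+2+2\eta^{-2}\log(20(K+1)T)$. Let an algorithm choose $\mathbf x_0,\dots,\mathbf x_K$, each from a random seed and the earlier values and gradients of $f_V$. With probability at least $9/10$, the following holds. If some $\mathbf x_t$ is terminal, then there are times $t_0<\dots<t_{T-1}<t$ with*

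$$\|\mathbf x_{t_m}\|\le\tfrac12,\qquad\|\bar{\mathbf x}_{t_m}-\eta\mathbf c_m\|\le\eta\qquad(0\le m<T).\tag{2}$$

The proposition assumes nothing about step sizes or descent. It constrains where the queries must go, in addition to how many there must be.

## 4 Performance Analysis

### 4.1 Landscape Near a Ridge

The boundary of the ball can account for one active constraint. It cannot account for two, so some direction across the ridge is nearly lost.

**Proposition 4.1.** *Let $\mathcal K$ have a flat ridge, and let $\Phi$ satisfy Assumption 1.*

1. *Let $\beta>0$ and $\delta\le\beta\le1/32$. Suppose $\|\Phi(\mathbf z)\|\le1/2$ and $\Phi_i(\mathbf z)+\delta\le\beta$ for $i=1,2$. Then some $\mathbf a\in\mathbb R^2$ with $\|\mathbf a\|_\infty=1$ satisfies*
$$\|a_1\nabla\Phi_1(\mathbf z)+a_2\nabla\Phi_2(\mathbf z)\|\le6\sqrt{\beta L_H}.$$
2. *Let $\eta+\delta\le1/32$. Suppose the images of $\mathbf z^0,\mathbf z^1,\mathbf z^2\in\mathcal B$ satisfy (2) for the targets $\mathbf c_0,\mathbf c_1,\mathbf c_2$, respectively. Then*
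$$\max_{i=1,2}\|\mathbf z^i-\mathbf z^0\|>\frac{\eta}{\sqrt{(\eta+\delta)L_H}}.$$

We use three targets because the map decides which direction is slow.

### 4.2 Lower Bound for Every Parameterization

**Theorem 1.** *For each $\kappa\ge1$ there are $c,C>0$ with the following property. Let $0<\epsilon\le c$, $0\le\delta\le c$ and $n\ge C\epsilon^{-2}\log(1/\epsilon)$. Let $\mathcal K=\Psi(\mathcal C)$ have a $\kappa$-ridge, and let $\Phi$ satisfy Assumption 1. Suppose that either*

- *$\mathcal C$ is convex and $\mathbf z_0$ is arbitrary, or*
- *$\mathcal C$ is arbitrary and $\|\Psi^{-1}(\mathbf x_0)\|\le1/4$.*

*Then for every $\gamma$-descent method there is an $f\in\mathcal F$ such that, with probability at least $9/10$, no iterate $\mathbf x_k$ with*

$$k\le\frac{c\,\gamma}{\epsilon^2(\epsilon+\delta)}$$

*is $\epsilon$-stationary. In particular, if $\delta\le\epsilon$, then PGD on the ball with steps at most $1/L_H$ needs $\Omega(\epsilon^{-3})$ iterations.*

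The constants $u_\Phi$ and $L_\Phi$ do not appear in the bound. Two examples explain why. A map that rounds the ridge at scale $\epsilon$ with bounded distortion has $L_H\gtrsim1/\epsilon$, so all its steps are short. A Hadamard-type map can keep $L_H$ bounded, but it then has a singular value $\mathcal O(\sqrt\epsilon)$ near the ridge, so a cycle takes $\Omega(1/\epsilon)$ steps. Theorem 1 shows that no intermediate or spatially varying design does better.

### 4.3 Matching Upper Bound

**Theorem 2.** *Let $\mathcal C$ be a compact convex set that lies between concentric balls of radii $r$ and $R$. Let $\mathcal K=\Psi(\mathcal C)$ with $\Psi$ $\kappa$-regular, and let $\epsilon\in(0,1]$. There is a constant $C$, depending only on $r,R,\kappa$, and a diffeomorphism $\Phi$ of $\mathbb R^n$ such that:*

1. *$\Phi(\mathcal B)\subseteq\mathcal K$, both $\Phi$ and $\Phi^{-1}$ are $C$-Lipschitz, and $L_\Phi\le C/\epsilon$.*
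2. *For every $f\in\mathcal F$ and $\mathbf z_0\in\mathcal B$, PGD on the ball with step $1/L_H$ produces an $\epsilon$-stationary iterate within $C\epsilon^{-3}$ iterations.*

The set $\mathcal C_\star$ satisfies the hypothesis with $r=3/4$ and $R=4$ in every dimension. Hence, on $\mathcal C_\star$ and its $\kappa$-regular images, for $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$, the best complexity over all $\epsilon$-feasible maps and $\frac12$-descent methods is $\Theta(\epsilon^{-3})$. The constants depend only on $\kappa$.

### 4.4 Consequences for Hom-PGD+

Hom-PGD+ differs from the setting of Theorem 1 in two ways.

First, it iterates $\mathbf z_{k+1}=\mathrm{BP}(\mathbf z_k-\alpha_k\nabla H(\mathbf z_k))$. The bisected projection $\mathrm{BP}$ is the identity on $\Phi^{-1}(\mathcal K)$ and moves other points radially to the boundary of that set ([HP], Definition 3.3). This update need not satisfy (1).

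Second, for $\mathcal K=\{\mathbf g\le\mathbf 0\}$, it calls $\mathbf x$ an *$\epsilon$-approximate KKT point* if some $\boldsymbol\lambda\ge\mathbf0$ gives

$$\Big\|\nabla f(\mathbf x)+\sum_i\lambda_i\nabla g_i(\mathbf x)\Big\|\le\epsilon,\qquad\|[\mathbf g(\mathbf x)]_+\|\le\epsilon,\qquad\sum_i|\lambda_ig_i(\mathbf x)|\le\epsilon.\tag{3}$$

This criterion is lenient, since it allows multipliers of order $\epsilon$ on distant constraints. The next theorem handles both differences under the bi-Lipschitz hypothesis of [HP].

**Theorem 3.** *Let $\mathcal K=\{\mathbf g\le\mathbf0\}$ have a flat ridge, with each $g_i$ convex and differentiable. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be an $(l_\Phi,u_\Phi)$-bi-Lipschitz bijection with $u_\Phi\ge1/2$ and an $L_\Phi$-Lipschitz Jacobian. Suppose that, for some $\epsilon_{\rm inn}\in[0,1/2]$,*

$$(1-\epsilon_{\rm inn})\mathcal B\subseteq\Phi^{-1}(\mathcal K)\subseteq(1+\epsilon_{\rm inn})\mathcal B.$$

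1. *In every dimension $n\ge2$, we have $L_H\,\epsilon_{\rm inn}\ge l_\Phi^2/(288\,u_\Phi)$.*
2. *Suppose $\mathbf x_0+r_0\mathcal B\subseteq\mathcal K$ with $r_0\in(0,1]$. There are $c,C>0$, depending only on $r_0$, such that the following holds for $\epsilon\le c$ and $n\ge C\epsilon^{-2}\log(1/\epsilon)$. For every deterministic first-order rule that selects steps $\alpha_k\in(0,1/L_H]$, there is an $f\in\mathcal F$ on which no iterate $\mathbf x_k$ of Hom-PGD+ satisfies (3) while*
$$k\le\frac{c\,l_\Phi^2}{u_\Phi^3\,\epsilon^2(\epsilon+\epsilon_{\rm inn})}.$$

Part 1 rules out an exact smooth map, so these sets fall outside the hypotheses of Theorem 1 in [HP]. It also shows that the same bound would be uninformative on them. While $l_\Phi$ and $u_\Phi$ remain of constant order, better training cannot drive $\sqrt{L_H\epsilon_{\rm inn}}$ to zero. Part 2 shows that the loss is in the algorithm as well as in the analysis. For such maps with $\epsilon_{\rm inn}\le\epsilon$, the exponent is at least $3$, as in the baseline of Lin et al. (2022).

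## 5 Conclusion and Limitations

For short-step reparameterized gradient descent in high dimension, a single ridge raises the optimal exponent from $2$ to $3$. No choice of smooth, nearly feasible map removes this cost.

Several **limitations** remain.

(i) The iteration lower bounds need a dimension that grows with $1/\epsilon$. The exponent in fixed dimension is open.

(ii) Theorem 1 needs inequality (1). Some such restriction is necessary, because a method that knows an invertible $\Phi$ can simulate PGD in the original coordinates. We do not cover long-step line searches, acceleration, or maps that change during the run.

(iii) Under the lenient criterion (3), our bound depends on the bi-Lipschitz constants. Highly distorted maps may do better under that criterion.

(iv) Theorem 2 counts iterations and does not bound the cost of evaluating its map.

## A Related Work

**Reparameterization.** The closest earlier result is Theorem 2.4 of Levin et al. (2024). It states that a smooth map from a manifold preserves first-order criticality exactly when the image of its differential is the tangent cone. Proposition 4.1 is a quantitative counterpart for approximate maps from a ball. Its proof adapts the inequality of Glaeser (1963) for nonnegative functions. Chen et al. (2024) show that mirror descent can stall near the boundary from suitable initial points. Theorem 1 covers all smooth, nearly feasible maps and, for convex sets, all initial points. It does not conflict with $\mathcal O(\epsilon^{-2})$ rates that measure stationarity in parameter space or assume a smooth gauge.

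**Lower bounds.** We use zero-chains and random rotations as in Woodworth & Srebro (2016) and Carmon et al. (2020). Smooth indicators of chain progress appear in Arjevani et al. (2023). Hamaguchi et al. (2026) prove $\Omega(\epsilon^{-2})$ bounds on objective and projection queries for constrained problems. The new ingredients here are the reusable two-dimensional gate and the conversion of its forced motion into path length in parameter space.

**Smoothing.** Smoothing a convex set by adding a ball, and the smoothness of the resulting gauge, are studied by Liu & Grimmer (2023). Samakhoana & Grimmer (2025) determine optimal smoothings of cones. Theorem 2 combines Minkowski smoothing with the gauge map of Liu et al. (2025). We include a full proof to keep the constants free of the dimension.

## B Preliminaries for the Proofs

We use the following standard facts.

- **(F1)** If $\mathbf v$ is uniform on the unit sphere of $\mathbb R^d$ and $\|\mathbf e\|\le1$, then $\Pr(|\langle\mathbf v,\mathbf e\rangle|\ge\tau)\le2e^{-d\tau^2/2}$ (Ball, 1997).
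- **(F2)** If $q\ge0$ on $\mathbb R$ has a bounded second derivative, then $(q')^2\le2\|q''\|_\infty q$ (Glaeser, 1963).
- **(F3)** The Jacobian of a $C^1$ diffeomorphism maps tangent cones onto the tangent cones of the image set.

**Transversal constraints give a ridge.** Suppose that $g_1,g_2$ have Lipschitz gradients and are the only active constraints at $\mathbf0$, among finitely many continuous constraints. Suppose also that their gradients at $\mathbf0$ are independent. Let $P$ be an invertible matrix whose first two rows are $-\nabla g_1(\mathbf0)^\top$ and $-\nabla g_2(\mathbf0)^\top$. Let $E(\mathbf x)$ hold the first-order Taylor remainders of $-g_1,-g_2$ in its first two coordinates, and zeros elsewhere.

For small $\varrho$, the map $\Theta(\mathbf x)=P\mathbf x+\zeta(\mathbf x/\varrho)E(\mathbf x)$ has a Lipschitz Jacobian within $\mathcal O(\varrho)$ of $P$. It is therefore a global diffeomorphism. Near $\mathbf0$ its first two coordinates are $-g_1$ and $-g_2$, so a large multiple of $\Theta$ serves as $\Psi^{-1}$. The resulting $\kappa$ depends only on the smoothness constants, the sizes and conditioning of the two gradients, and the radius of a ball in which the other constraints are inactive.

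## C Analysis of the Hard Objective

In this section, $C$ denotes absolute constants.

**Lemma C.1.** *The quantities $|\Gamma|$, $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$ are bounded by an absolute constant $C_1$, independent of $T$.*

*Proof.* Let dots denote derivatives along a unit direction in $(\boldsymbol\xi,\mathbf y)$, and write $q_j=q(y_j)$. If $k\ge1$ and $Q_{k+1}\ge1$, then $\pi_k=\dot\pi_k=\ddot\pi_k=0$, because $S$ is constant on $[1,\infty)$.

If other indices $k\ge1$ exist, let $k_0$ be the smallest. Then $\sum_{j\ge k_0}q_j=Q_{k_0}<2$. By (F2) and the Cauchy–Schwarz inequality,

$$\sum_{j\ge k_0}|\dot q_j|\le C\sum_{j\ge k_0}\sqrt{q_j}\,|\dot y_j|\le C,\qquad\sum_{j\ge k_0}|\ddot q_j|\le C\sum_j\dot y_j^2\le C.$$

For $k\ge k_0$, write $\pi_k=q_k\int_0^1S'(Q_{k+1}+\tau q_k)\,d\tau$. By the bounds above, the integral and its first two derivatives are bounded. Hence

$$|\pi_k|+|\dot\pi_k|+|\ddot\pi_k|\le C(q_k+|\dot q_k|+|\ddot q_k|),$$

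and the sum of these terms over $k\ge k_0$ is at most $C$.

The derivatives of $\pi_0$ vanish if $Q_1\ge1$, and otherwise they are bounded by the same estimates. Each $b_k$ has uniformly bounded derivatives of orders $0,1,2$. The product rule completes the proof. ∎

Fix $M=C_1+3$, and put $F=(\|\boldsymbol\xi\|^2+\|\mathbf y\|^2)/2-G$.

**Lemma C.2.** *If $y_T<2$, then the derivative of $F$ is at most $-1$ along some unit direction. This direction either increases one $y_j$ or moves $\boldsymbol\xi$ straight toward some $\mathbf c_k$.*

*Proof.* If some $y_j$ lies in $(1,2)$, then $\partial_{y_j}F\le2-M+C_1=-1$.

Otherwise, $q(y_j)\in\{0,1\}$ and $q'(y_j)=0$ for all $j$. Let $k<T$ be the last index with $y_k\ge2$, with $k=0$ if there is none. Then $\pi_k=1$, all other weights vanish, and all weights have zero gradient. Thus $\nabla\Gamma=\nabla b_k$. Put $r=\|\boldsymbol\xi-\mathbf c_k\|$ and $t=y_{k+1}$, so that $t\le1$.

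If $r\le1/2$, then $\chi(r)=1$ and $\partial_{y_{k+1}}F\le t-\varphi'(t)$. This is at most $-1$ both for $t\le-1$ and for $|t|\le1$.

If $r>1/2$, the derivative along $(\mathbf c_k-\boldsymbol\xi)/r$ is at most

$$\|\mathbf c_k\|-r+\omega'(r)+\chi'(r)\varphi(t)\le10-r+\omega'(r).$$

This is at most $-1$ both for $r\le11$ and for $r\ge11$. ∎

Let $G_m$ denote $G$ with $y_{m+1},\dots,y_T$ replaced by zero.

**Lemma C.3.** *Suppose $m<T$ and $|y_j|<1/2$ for all $j>m$. Then $G=G_{m+1}$ near $(\boldsymbol\xi,\mathbf y)$. If also $\|\boldsymbol\xi-\mathbf c_m\|>1$, then $G=G_m$ near that point.*

*Proof.* Near the point, $q(y_j)=\sigma(y_j)=0$ for $j>m$. So the weights do not depend on these coordinates, and $\pi_k=0$ for $k>m$. The only remaining dependence on them is through the term $\pi_m\chi(\|\boldsymbol\xi-\mathbf c_m\|)\varphi(y_{m+1})$. This term vanishes locally when $\|\boldsymbol\xi-\mathbf c_m\|>1$. ∎

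*Proof of Lemma 3.1.* By Lemma C.1, we have $0\le G\le CT$, $\|\nabla G\|\le C\sqrt T$ and $\|\nabla^2G\|\le C$. Let $G_V(\mathbf x)=\eta^2G(\bar{\mathbf x}/\eta,V^\top\mathbf x/\eta)$. Then

$$0\le G_V\le Cc_0,\qquad\|\nabla G_V\|\le C\sqrt{c_0},\qquad\|\nabla^2G_V\|\le C.$$

The first two derivatives of $\zeta$ have dimension-free bounds. We can therefore choose $c_0$ so that

$$0\le\zeta G_V\le\tfrac1{16},\qquad\|\nabla(\zeta G_V)\|\le\tfrac18.$$

The function $h$ belongs to $\mathcal F$, so $f_V\in\mathcal F$ for a large absolute $A$. Choose $\eta_0\le1/8$ small enough that $T\ge6$. This proves part 1.

For part 2, note that $Af_V\ge-1/16$ everywhere and $Af_V\le1/8$ on $\frac12\mathcal B$. Also, $Af_V\le1/32$ on $\frac14\mathcal B$, while $Af_V=h\ge1/8$ when $\|\mathbf x\|\ge1/2$.

For part 3, first let $\|\mathbf x\|\ge1/4$. Along $-\mathbf x/\|\mathbf x\|$, the derivative of $Af_V$ is at most $-1/4+1/8\le-\eta$. If $\|\mathbf x\|<1/4$, then $Af_V=\|\cdot\|^2/2-G_V$ near $\mathbf x$. Its derivatives along $\mathbf e_1,\mathbf e_2,\mathbf v_j$ are $\eta$ times the corresponding derivatives of $F$, so Lemma C.2 applies. ∎

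*Proof of Proposition 3.2.* Let $f^{(m)}$ be $f_V$ with $G$ replaced by $G_m$. It depends on $V$ only through $\mathbf v_1,\dots,\mathbf v_m$.

Consider a simulated run with a counter that starts at $m_0=0$. Given the query $\mathbf x_t$, set $m_{t+1}=m_t+1$ if

$$m_t<T,\qquad\|\mathbf x_t\|\le\tfrac12,\qquad\|\bar{\mathbf x}_t-\eta\mathbf c_{m_t}\|\le\eta.$$

Otherwise set $m_{t+1}=m_t$. Answer the query using $f^{(m_{t+1})}$.

The event $\{m_t=m\}$, and the query $\mathbf x_t$ on that event, are determined by the seed and $\mathbf v_1,\dots,\mathbf v_m$. Given these, each $\mathbf v_j$ with $j>m$ is uniform on the unit sphere of a subspace of dimension at least $n-T-2$. Apply (F1) and a union bound over $t$ and $j$. Except with probability

$$2(K+1)Te^{-(n-T-2)\eta^2/2}\le\tfrac1{10},$$

every simulated query with $\|\mathbf x_t\|\le1/2$ satisfies $|\langle\mathbf v_j,\mathbf x_t\rangle|<\eta/2$ for all $j>m_t$.

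On this event, every simulated answer is the true answer. This follows from Lemma C.3 when $\|\mathbf x_t\|\le1/2$, and from $\zeta=0$ otherwise. By induction, the simulated and true runs coincide. A terminal $\mathbf x_t$ must then have $m_t=T$, and the $T$ times at which the counter increased satisfy (2). ∎

## D Landscape Analysis

*Proof of Proposition 4.1, part 1.* Put $\mathbf p_i=\nabla\Phi_i(\mathbf z)$. Choose $\mathbf a$ with $\|\mathbf a\|_\infty=1$ such that $\mathbf p=a_1\mathbf p_1+a_2\mathbf p_2$ is orthogonal to $\mathbf z$. We may assume $\mathbf p\ne\mathbf0$. Define

$$\mathbf t=\mathbf p/\|\mathbf p\|,\qquad s=\sqrt{\beta/L_H},\qquad\mathbf w_\pm=\pm s\mathbf t-s^2\mathbf z.$$

Since $L_H\ge1/4$, we have $s\le1$. Therefore

$$\|\mathbf z+\mathbf w_\pm\|^2\le(1-s^2)^2+s^2\le1,\qquad\|\mathbf w_\pm\|^2\le2s^2.$$

Moreover, $\|\Phi(\mathbf z+\mathbf w_\pm)\|\le1/2+\sqrt2\,u_\Phi s\le1/2+\sqrt{2\beta}\le3/4$. A point of $\mathcal K$ within $\delta$ of this image thus lies in $\mathcal B$, and hence in $\mathcal W$. For $i=1,2$, Taylor's inequality gives

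$$-\delta\le\Phi_i(\mathbf z+\mathbf w_\pm)\le\Phi_i(\mathbf z)\pm s\langle\mathbf p_i,\mathbf t\rangle+s^2(u_\Phi+L_\Phi).$$

Since $u_\Phi\ge1/2$, we have $u_\Phi+L_\Phi\le2L_H$. Using both signs yields $s|\langle\mathbf p_i,\mathbf t\rangle|\le3\beta$. It follows that $\|\mathbf p\|=\langle\mathbf p,\mathbf t\rangle\le6\beta/s=6\sqrt{\beta L_H}$. ∎

*Proof of part 2.* Apply part 1 at $\mathbf z^0$ with $\beta=\eta+\delta$. Choose $i$ with $|a_i|=1$, and put $\psi=a_1\Phi_1+a_2\Phi_2$. Since $\|\mathbf a\|\le\sqrt2$, condition (2) gives

$$|\psi(\mathbf z^i)-\psi(\mathbf z^0)|\ge(10-2\sqrt2)\eta>7\eta.$$

Let $d=\|\mathbf z^i-\mathbf z^0\|$. Taylor's inequality bounds the left side by $6\sqrt{\beta L_H}\,d+L_Hd^2$. If $d\le\eta/\sqrt{\beta L_H}$, this is at most $6\eta+\eta^2/\beta\le7\eta$, a contradiction. ∎

## E Convergence Analysis

### E.1 Proof of Theorem 1

**Flat ridge.** Suppose first that $\Psi$ is the identity. Take $\eta=2A\epsilon$ and $f=f_V$ with $V$ random. Let $K$ be the integer part of the bound in the theorem, so that $K\le\epsilon^{-3}$. For large $C$, the dimension condition of Proposition 3.2 holds. We work on the event of that proposition.

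Suppose that $\mathbf x_t$ is $\epsilon$-stationary for some $t\le K$, and let $\mathbf x'$ be the point in Definition 2.1. We claim that $\mathbf x_t$ is terminal.

Each direction offered by Lemma 3.1(3) at $\mathbf x'$ is feasible:

- If $\|\mathbf x'\|<1/4$, then $\mathcal K$ agrees with $\mathcal W$ near $\mathbf x'$. The set $\mathcal W$ is convex and invariant under translation by each $\mathbf v_j$.
- If $\|\mathbf x'\|\ge1/4$ and $\mathcal K$ is convex, then $-\mathbf x'$ is feasible because $\mathbf0\in\mathcal K$.
- If $\|\mathbf x'\|\ge1/4$ and $\|\mathbf x_0\|\le1/4$, then (1) and Lemma 3.1(2) give $\|\mathbf x_t\|<1/2$. Hence $\|\mathbf x'\|<1$, and $-\mathbf x'$ is feasible because $\mathcal W$ is a cone.

Such a direction would have slope at most $-\eta/A=-2\epsilon$, contradicting stationarity. Therefore $\|\mathbf x'\|<1/4$ and $\langle\mathbf v_T,\mathbf x'\rangle\ge2\eta$. Since $\|\mathbf x_t-\mathbf x'\|\le\epsilon$, the claim follows.

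Proposition 3.2 now provides times $t_0<\dots<t_{T-1}<t$. Apply Proposition 4.1(2) to each triple $t_{3i},t_{3i+1},t_{3i+2}$. These triples occupy disjoint time intervals, so

$$\sum_{k=t_0}^{t-1}\|\mathbf z_{k+1}-\mathbf z_k\|\ge\frac{\lfloor T/3\rfloor\,\eta}{\sqrt{(\eta+\delta)L_H}}.$$

Since $\|\mathbf x_{t_0}\|\le1/2$, inequality (1) and Lemma 3.1(2) give

$$\sum_{k=t_0}^{t-1}\|\mathbf z_{k+1}-\mathbf z_k\|^2\le\frac1{\gamma L_H}.$$

Combine these two bounds by the Cauchy–Schwarz inequality. The factor $L_H$ cancels, leaving

$$t\ge\frac{\gamma\lfloor T/3\rfloor^2\eta^2}{\eta+\delta}\ge\frac{c'\gamma}{\epsilon^2(\epsilon+\delta)}$$

for an absolute $c'>0$. This contradicts $t\le K$ when $c<c'$. Averaging over $V$ yields a fixed $V$ for which the conclusion has probability at least $9/10$ over the seed.

**General ridge.** Put $\kappa_1=\kappa^2+\kappa$. The map $\Phi'=\Psi^{-1}\circ\Phi$ is $\kappa\delta$-feasible for $\mathcal C$. It satisfies Assumption 1 with constants $\kappa u_\Phi$ and $\kappa(u_\Phi^2+L_\Phi)$, so its smoothness constant satisfies $L_H'\le\kappa_1L_H$.

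For $f'\in\mathcal F$, the function $f=(f'\circ\Psi^{-1})/\kappa_1$ also belongs to $\mathcal F$, and $f'\circ\Phi'=\kappa_1 f\circ\Phi$. The given method, run on $f$, is therefore a $\gamma$-descent method for $f'$ and $\Phi'$.

By (F3), if $\mathbf x$ is $\epsilon$-stationary for $f$ on $\mathcal K$, then $\Psi^{-1}(\mathbf x)$ is $\kappa\kappa_1\epsilon$-stationary for $f'$ on $\mathcal C$. Apply the flat case with $\kappa\kappa_1\epsilon$ and $\kappa\delta$ in place of $\epsilon$ and $\delta$. ∎

### E.2 Proof of Theorem 2

Here $C$ denotes constants depending only on $r,R,\kappa$. After a translation, $r\mathcal B\subseteq\mathcal C\subseteq R\mathcal B$.

**Smoothing the set.** For $0<\tau\le r/2$, let

$$\mathcal C_\tau=(1-\tau/r)\mathcal C+\tau\mathcal B,\qquad\text{so that}\qquad r\mathcal B\subseteq\mathcal C_\tau\subseteq\mathcal C.$$

Let $\mathbf w\in\partial\mathcal C_\tau$ have a unit outer normal $\boldsymbol\nu$. Since $\mathbf w$ maximizes $\langle\boldsymbol\nu,\cdot\rangle$ over a Minkowski sum,

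$$\mathbf w=(1-\tau/r)\mathbf p+\tau\boldsymbol\nu,\tag{4}$$

where $\mathbf p\in\mathcal C$ and $\boldsymbol\nu$ is normal to $\mathcal C$ at $\mathbf p$. For two such pairs, monotonicity of normal cones gives

$$\langle\mathbf w-\mathbf w',\boldsymbol\nu-\boldsymbol\nu'\rangle\ge\tau\|\boldsymbol\nu-\boldsymbol\nu'\|^2.$$

So the normal is unique and is a $1/\tau$-Lipschitz function of $\mathbf w$.

The gauge $\mu$ of $\mathcal C_\tau$ is $1/r$-Lipschitz and satisfies $\|\mathbf z\|/R\le\mu(\mathbf z)\le\|\mathbf z\|/r$. For $\mathbf z\ne\mathbf0$,

$$\nabla\mu(\mathbf z)=\frac{\boldsymbol\nu(\mathbf w)}{\langle\boldsymbol\nu(\mathbf w),\mathbf w\rangle},\qquad\mathbf w=\frac{\mathbf z}{\mu(\mathbf z)},$$

and the denominator is at least $r$. Consider the radial function $\rho(\mathbf z)=\|\mathbf z\|/\mu(\mathbf z)\in[r,R]$. It follows that $\|\nabla\rho(\mathbf z)\|\le C/\|\mathbf z\|$, and that $\nabla\rho$ has local Lipschitz constant at most $C/(\tau\|\mathbf z\|^2)$.

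**The map.** Define

$$\theta(\mathbf z)=r+S(2\|\mathbf z\|-1)\big(\rho(\mathbf z)-r\big),\qquad\Phi_0(\mathbf z)=\theta(\mathbf z)\mathbf z,$$

with $\theta(\mathbf0)=r$. The function $\theta$ equals $r$ on $\frac12\mathcal B$, is nondecreasing along rays, and equals $\rho$ on the unit sphere. Hence $\Phi_0$ is a bijection with $\Phi_0(\mathcal B)=\mathcal C_\tau$.

Its Jacobian $\theta I+\mathbf z\nabla\theta^\top$ has norm at most $C$ and is $C/\tau$-Lipschitz. Its inverse is

$$\frac1\theta\left(I-\frac{\mathbf z\nabla\theta^\top}{\theta+\langle\nabla\theta,\mathbf z\rangle}\right).$$

This has norm at most $C$, because $\theta\ge r$, $\langle\nabla\theta,\mathbf z\rangle\ge0$ and $\|\mathbf z\|\|\nabla\theta\|\le C$. Thus $\Phi=\Psi\circ\Phi_0$ is bi-Lipschitz with constants at most $C$, and $L_\Phi,L_H\le C/\tau$.

**Convergence.** The function $H$ varies by at most $2u_\Phi$ on $\mathcal B$. By (1), some $k<K$ satisfies $\|\mathbf z_{k+1}-\mathbf z_k\|^2\le4u_\Phi/(L_HK)$. Optimality of the projection and smoothness of $H$ then give

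$$\langle\nabla H(\mathbf z_{k+1}),\mathbf d\rangle\ge-2L_H\|\mathbf z_{k+1}-\mathbf z_k\|\,\|\mathbf d\|\ge-C(\tau K)^{-1/2}\|\mathbf d\|$$

for all $\mathbf d\in\mathrm T_{\mathcal B}(\mathbf z_{k+1})$. Put $f_0=f\circ\Psi$ and $\mathbf w=\Phi_0(\mathbf z_{k+1})$. By (F3), the same final bound holds for $\nabla f_0(\mathbf w)$ on $\mathrm T_{\mathcal C_\tau}(\mathbf w)$, with a larger $C$.

If $\mathbf w$ is interior to $\mathcal C_\tau$, set $\mathbf p=\mathbf w$. Otherwise take $\mathbf p$ from (4). In that case $\mathrm T_{\mathcal C_\tau}(\mathbf w)$ is the half-space $\{\mathbf d:\langle\boldsymbol\nu,\mathbf d\rangle\le0\}$. In both cases,

$$\|\mathbf w-\mathbf p\|\le C\tau,\qquad\mathrm T_{\mathcal C}(\mathbf p)\subseteq\mathrm T_{\mathcal C_\tau}(\mathbf w).$$

The gradient of $f_0$ is $C$-Lipschitz. So, by (F3), the point $\Psi(\mathbf p)$ certifies that $\mathbf x_{k+1}$ is $C(\tau+(\tau K)^{-1/2})$-stationary. Take $\tau$ to be a small multiple of $\epsilon$, and $K$ a large multiple of $\epsilon^{-3}$. ∎

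### E.3 Proof of Theorem 3

**Part 1.** If $2u_\Phi\epsilon_{\rm inn}>1/32$, the claim follows from $L_H\ge l_\Phi^2$. Otherwise, fix any $\beta>0$ with $2u_\Phi\epsilon_{\rm inn}\le\beta\le1/32$.

The map $\tilde\Phi(\mathbf z)=\Phi((1-\epsilon_{\rm inn})\mathbf z)$ satisfies Assumption 1 with $\delta=0$ and the same constants. The point $\mathbf z=\Phi^{-1}(\mathbf0)/(1+\epsilon_{\rm inn})$ lies in $\mathcal B$, and $\|\tilde\Phi(\mathbf z)\|\le2u_\Phi\epsilon_{\rm inn}\le\beta$.

Every singular value of $\mathrm J_{\tilde\Phi}$ is at least $l_\Phi/2$. Proposition 4.1(1) therefore gives $l_\Phi/2\le6\sqrt{\beta L_H}$. Letting $\beta$ decrease to $2u_\Phi\epsilon_{\rm inn}$ proves the claim.

**Part 2.** Take $\eta=4A\epsilon/r_0^2$. Define

$$\tilde{\mathbf x}=(\mathbf x-\mathbf x_0)/r_0,\qquad f(\mathbf x)=r_0^2f_V(\tilde{\mathbf x}),$$

so that $f\in\mathcal F$. By Lemma 3.1(2), the set $\{f\le f(\mathbf x_0)\}$ lies in $\mathbf x_0+\frac{r_0}2\mathcal B\subseteq\mathcal K$.

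The function $H$ is $L_H$-smooth on $\mathbb R^n$, so every unprojected gradient step satisfies (1) with $\gamma=1/2$. By induction, its image stays in this sublevel set. The bisected projection is therefore always the identity, and

$$\sum_k\|\mathbf z_{k+1}-\mathbf z_k\|^2\le2/L_H.\tag{5}$$

The bound in the theorem is at most $\epsilon^{-3}$ for $c\le1/2$, since $l_\Phi^2/u_\Phi^3\le2$. We may thus fix a $V$ for which the conclusion of Proposition 3.2 holds for the queries $\tilde{\mathbf x}_k$ up to that horizon.

Suppose that an iterate $\mathbf x_t$ in this range satisfies (3). Every $\mathbf y$ with $\|\mathbf y-\mathbf x_t\|=r_0/2$ is feasible. Convexity of the $g_i$ gives

$$\langle\nabla f(\mathbf x_t),\mathbf y-\mathbf x_t\rangle\ge-\frac{\epsilon r_0}2+\sum_i\lambda_i\big(g_i(\mathbf x_t)-g_i(\mathbf y)\big)\ge-\frac{\epsilon r_0}2-\epsilon.$$

Hence $\|\nabla f(\mathbf x_t)\|\le3\epsilon/r_0$, and so $\|\nabla f_V(\tilde{\mathbf x}_t)\|\le3\epsilon/r_0^2<\eta/A$. By Lemma 3.1(3), the point $\tilde{\mathbf x}_t$ is terminal.

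Consecutive visits in (2) are at least $8\eta$ apart. The path $\mathbf z_0,\dots,\mathbf z_t$ therefore has length at least $8r_0\eta(T-1)/u_\Phi$. Combining this with (5), the Cauchy–Schwarz inequality and part 1 gives

$$t\ge\frac{32r_0^2\eta^2(T-1)^2L_H}{u_\Phi^2}\ge\frac{c'\,l_\Phi^2}{u_\Phi^3\,\epsilon^2\,\epsilon_{\rm inn}},$$

where $c'>0$ depends only on $r_0$. This exceeds the stated range when $c<c'$. ∎
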